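# How Fast Can a Stable LSTM Recover? A Dichotomy for Steady-State Recovery Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoshihara et al. (2025) bound the time a long short-term memory (LSTM) network needs to return within a tolerance $e$ of its normal output after an anomalous input. Their bound is $O(\log(1/e))$. We determine for which networks this order can be improved. For every exponentially incrementally stable LSTM with $L$ layers of $n_c$ cells, operating in steady state, exactly one of two cases occurs. In the first, the output recovers exactly within $L(n_c-1)+1$ steps, and it is computed by an acyclic network of output gates whose cells are constant. In the second, the recovery time is $\Theta(\log(1/e))$, both in the worst case and in expectation for one random corrupted sample in a noisy stationary input. The constants depend on the network and the input distribution. The classification rests on a theorem valid for arbitrary weights: if a one-step anomaly reaches any cell, then for all but countably many amplitudes the state never rejoins its normal trajectory.

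## 1 Introduction

### 1.1 Background

An LSTM used in a control system stores its inputs, including faulty ones, so a short sensor fault can corrupt its predictions long after the fault has ended. Yoshihara et al. (2025) measure this effect by the *recovery time*. From a sufficient condition for incremental input-to-state stability ($\delta$ISS), they derive an upper bound that depends only on the weights and the tolerance $e$.

The bound diverges as $e\to0$, and it is not clear that it should. It is obtained from triangle inequalities, which ignore cancellation. An LSTM sees its own cells through the hidden state, so it might subtract what the forget gate retains, as a deadbeat controller does. With a piecewise linear activation, one cell can do exactly this (Example 6.3). Yoshihara et al. themselves raise two possible sources of slack: finite-time stability would allow a precise recovery time, and a data-independent bound need not reflect actual data.

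### 1.2 Objective

One network attaining the upper bound would say nothing about the others, so we ask about each network individually. Our goals are:

- To decide whether an LSTM can exactly remove an anomaly from its cells.
- To classify the stable LSTMs whose output recovers exactly.
- To prove a lower bound for all the remaining stable LSTMs that also holds on typical data.

### 1.3 Contribution

**Theoretical Contributions**

- A no-erasure theorem for one-step anomalies, valid for all weights, widths, depths, initial states and nominal inputs (Theorem 4.1).
- A classification of the exponentially $\delta$ISS LSTMs whose steady-state output has finite memory, with the sharp bound $L(n_c-1)+1$ on that memory (Theorem 4.4).
- A lower bound of order $\log(1/e)$ for every other exponentially $\delta$ISS LSTM, in the worst case and in probability on noisy stationary inputs (Theorems 5.2 and 5.3).

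**Practical Contributions**

- The bound of Yoshihara et al. is optimal as $e\to0$, up to a network-dependent factor, for every single-layer network it covers that has a nonconstant steady-state output and no zero row in $W_c$ (Corollary 5.4).
- A test with a constant nominal input can report $O(\log\log(1/e))$ for a network that needs $\Theta(\log(1/e))$ steps on noisy data (Example 6.3).

## 2 Related Work

### 2.1 Stability and Forgetting of LSTM

Sufficient conditions for contraction or $\delta$ISS of LSTMs were given by Miller and Hardt (2019), Terzi et al. (2021) and Bonassi et al. (2023). Yoshihara et al. (2025) relaxed the last two and turned them into recovery time estimates. Zhao et al. (2020) give conditions under which recurrent network processes have short memory. More recent stability conditions cover other norms and other gated architectures (De Carli et al., 2025, 2026).

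These results bound the influence of the past from above. I know of no earlier lower bound that applies to each stable LSTM, and of no classification of LSTMs with finite memory.

### 2.2 Finite-Time Stability

A finite-time stable system reaches its equilibrium exactly (Bhat and Bernstein, 2000), and there is a discrete-time version with inputs (Liang and Liang, 2023). Yoshihara et al. (2025, Appendix A) observe that no sufficient condition is available for LSTMs. Section 4 shows that none exists, and that even the weaker property of exact recovery from input anomalies is very restrictive.

### 2.3 Analytic Cocycles and Functional Transcendence

Sadel and Xu (2019) proved that an analytic linear cocycle over a compact connected manifold is nilpotent if all its Lyapunov exponents are $-\infty$. This is the closest antecedent of Theorem 5.2. We borrow their strategy, which combines stabilization of rank, exterior powers and integrability of logarithms. We apply it to a Hankel matrix of input–output derivatives, in the spirit of realization theory (Ho and Kalman, 1966), over an infinite-dimensional input space. We then pass from derivatives to anomalies of finite size.

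Exact identities between tanh networks have been studied through their complex singularities (Fefferman, 1994; Vlačić and Bölcskei, 2021). An LSTM also multiplies activations. To handle products, we use the theorem of Ax (1971) on algebraic independence of exponentials.

## 3 Preliminary

### 3.1 Notation

We write $\sigma(w)=1/(1+\exp(-w))$ and $\phi(w)=\tanh w=2\sigma(2w)-1$. Both act componentwise. The norm $\|\cdot\|$ is Euclidean, and $e$ always denotes the tolerance. After rescaling the input weights, inputs lie in $X=[-1,1]^{n_x}$.

### 3.2 LSTM Network

For layers $l=1,\dots,L$ and $*\in\{f,i,c,o\}$, the LSTM is

$$
\begin{aligned}
a_*^{(l)}(t)&=W_*^{(l)}x^{(l)}(t)+U_*^{(l)}h^{(l)}(t)+b_*^{(l)},\\
c^{(l)}(t+1)&=\sigma(a_f^{(l)}(t))\odot c^{(l)}(t)+\sigma(a_i^{(l)}(t))\odot\phi(a_c^{(l)}(t)),\\
h^{(l)}(t+1)&=\sigma(a_o^{(l)}(t))\odot\phi(c^{(l)}(t+1)),\\
y(t)&=U_yh^{(L)}(t)+b_y .
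\end{aligned}
$$

Here $x^{(1)}=x$, and $x^{(l)}(t)=h^{(l-1)}(t+1)$ for $l\ge2$. The state $s(t)$ collects all $c^{(l)}(t),h^{(l)}(t)\in\mathbb R^{n_c}$. A *unit* is one cell together with its gates and its hidden state.

If every signal of layer $l$ is delayed by $l-1$ steps, each layer reads the current hidden state of the layer below. A two-sided trajectory of the stack then becomes a trajectory of one layer with $Ln_c$ units and output $\tilde y(t)=y(t-L+1)$. We call this the *single-layer form*.

### 3.3 Stability

**Definition 3.1 (Exponential $\delta$ISS).** An LSTM is *exponentially $\delta$ISS* if there are constants $K>0$ and $\theta\in(0,1)$, and a compact convex set $\mathcal S$ with nonempty interior that is invariant for inputs in $X$, such that

$$\|s_1(t)-s_2(t)\|\le K\theta^t\|s_1(0)-s_2(0)\|$$

for any two trajectories that start in $\mathcal S$ and receive the same input.

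The usual input term of $\delta$ISS follows by changing the inputs one at a time.

Yoshihara et al. (2025, Theorem 4.2 and Proposition 5.2) establish this inequality on an invariant box when, for some $k\ge0$, every layer satisfies $\rho(A_s(k))<1$. Here $\rho$ is the spectral radius, and

$$
A_s(k)=\begin{bmatrix}\bar\sigma_f&\alpha\\ \bar\sigma_o\bar\sigma_f&\alpha\bar\sigma_o+\frac14\phi(\bar c)\|U_o\|\end{bmatrix},\qquad
\alpha=\tfrac14\bar c\|U_f\|+\bar\sigma_i\|U_c\|+\tfrac14\bar\phi_c\|U_i\|.
$$

The barred quantities are explicit bounds on the gates and cells after $k$ refinements. For our examples it suffices to know that $\bar\sigma_*=\sigma(\max\{0,\max_jb_{*,j}\})$ when $W_*=U_*=0$.

Their box has nonempty interior unless some layer has $W_c=U_c=b_c=0$. In that case the output ignores the input, and we exclude it. We call the other networks satisfying their condition *certified*. Every certified LSTM is exponentially $\delta$ISS.

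### 3.4 Steady State and Recovery Time

For an exponentially $\delta$ISS LSTM, each input $x\in X^{\mathbb Z}$ has a unique two-sided trajectory in $\mathcal S$, obtained by moving the initial time to $-\infty$. We call it the *steady state* and write $y(t;x)$ for its output.

**Definition 3.2 (Recovery Time).** For $x,\hat x\in X^{\mathbb Z}$ that agree at all times $t\ge1$, and for $e\ge0$, let

$$T_R(x,\hat x;e)=\min\{n\ge0:\ \|y(t;x)-y(t;\hat x)\|\le e\ \text{ for all }t\ge n+1\},$$

with $\min\emptyset=\infty$. Let $T_R^*(e)$ be the supremum over all such pairs.

When the inputs differ only at time $0$, this is the recovery time of Yoshihara et al. with $t_0=1$ and a particular initial state in $\mathcal S$. Our lower bounds therefore also apply to their supremum over initial states.

Definition 3.1 immediately gives

$$T_R^*(e)=O(\log(1/e))\qquad(e\to0).\tag{1}$$

For certified networks, the explicit upper bound $\bar T_R(e;k)$ of Yoshihara et al. (2025, Theorem 5.3) is also $O(\log(1/e))$.

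The *memory* of a steady-state signal is the least $M\ge0$ such that its value at time $t$ is independent of all $x(t')$ with $t'<t-M$. It is $\infty$ if there is no such $M$. Thus $T_R^*(0)$ is the memory of $y$. A cell is *constant* if its steady-state value does not depend on the input at all.

## 4 Exact Recovery of LSTM

In this section we take $e=0$. Complete proofs are in the Appendix.

### 4.1 Recovery of the State

**Theorem 4.1 (No Erasure).** *Consider any LSTM, stable or not. Fix an initial state $s(0)$, an input sequence and a vector $d\in\mathbb R^{n_x}$, and replace $x(0)$ by $x(0)+\tau d$. Then exactly one of the following holds.*

1. *No cell state depends on $\tau$ at any time.*
2. *For all but countably many $\tau\in\mathbb R$, the perturbed and normal states differ at every time $t\ge1$, and some cell state depends on $\tau$ at some time.*

*Proof sketch.* Suppose that the anomaly is written into a cell and later removed. Running the cell equation forward expresses the first written value through the gates that wrote it. Running it backward expresses the same value through later gates. Ax's theorem implies that the two families of gates generate fields with only the constants in common. See Appendix A.3. ∎

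**Remark 4.2.**

(i) The analogous fact for perturbations of the *initial state* is easy. Each $c_j(t)$ is an unbounded, hence nonconstant, analytic function of $s(0)$. So only a null set of initial states ever joins a given trajectory, and no LSTM is finite-time stable. This argument does not settle recovery, because the states reached by anomalies can form a null set.

(ii) Case 1 does not mean that the anomaly has no effect. It can travel through the output gates without touching a cell.

### 4.2 Recovery of the Output

The output may recover even when the state does not. For instance, some cells might remember the anomaly forever and help the others to cancel it. The next result rules this out.

**Proposition 4.3 (Memory of a Cell).** *In the steady state of an exponentially $\delta$ISS LSTM, each cell is either constant or has infinite memory.*

*Proof sketch.* In an identity between signals of the network, every sigmoid with infinite memory can be replaced by $0$ or $1$. The identity also survives the opposite replacement, so we can keep each forget gate nonzero. The signals with finite memory then form a closed network, to which the argument of Theorem 4.1 applies. See Appendix A.4. ∎

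**Theorem 4.4 (Classification of Exact Recovery).** *Let an exponentially $\delta$ISS LSTM satisfy $T_R^*(0)<\infty$. In its single-layer form there is an ordered set $J$ of units, with constant cells $c_j^*$, such that in steady state*

$$
\begin{aligned}
h_j(t+1)&=\phi(c_j^*)\,\sigma\Big((W_ox(t))_j+\sum_{j'\in J,\ j'<j}(U_o)_{jj'}h_{j'}(t)+b_j'\Big)\quad(j\in J),\\
\tilde y(t)&=\sum_{j\in J}(U_y)_{\cdot j}\,h_j(t)+b_y'
\end{aligned}\tag{2}
$$

*for suitable constants $b_j'$ and $b_y'$. In particular, $T_R^*(0)\le L(n_c-1)+1$.*

*Proof sketch.* Average the two opposite replacements in the equation for the output. Each unit with a nonconstant cell contributes only a constant. Repeat this for the output gates of the remaining units. See Appendix A.5. ∎

Thus an LSTM with bounded exact recovery time makes no use of its cells as memory. Deleting every unit with a nonconstant cell and every feedback loop, and adjusting the biases, leaves its steady-state output unchanged.

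## 5 Lower Bound of Recovery Time

Infinite memory alone gives no rate, since the trace of an anomaly could decay faster than every exponential. We show that this does not happen on noisy data.

### 5.1 Definition

**Definition 5.1 (Noisy Input and Random Anomaly).** A stationary random sequence $x\in X^{\mathbb Z}$ is a *noisy input* if the inputs in any finite time window have a conditional density, given all other inputs, that is bounded by a constant depending only on the window.

A *random anomaly* is a sequence $\hat x$ that equals $x$ except at time $0$, where $\hat x(0)\in X$ has a uniformly bounded conditional density given $x$.

For example, add independent i.i.d. noise with a bounded density to any stationary signal. If the sum stays in $X$, it is a noisy input. The noise can be arbitrarily small.

### 5.2 Lower Bound and Dichotomy

**Theorem 5.2 (Lower Bound of Recovery Time).** *Let an exponentially $\delta$ISS LSTM satisfy $T_R^*(0)=\infty$. For every noisy input and random anomaly there is a constant $C$ such that*

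$$\Pr\{T_R(x,\hat x;e)\le n\}\le\frac{C(n+1)}{\log(1/e)}\qquad(n\ge0,\ 0<e<1).\tag{3}$$

*Proof sketch.* The derivatives of future outputs with respect to past inputs form a matrix of finite rank. For large lags its maximal nonzero minors factorize. By stationarity, the expected logarithm of a suitable sum of squared minors is then an affine function of the lag. A subharmonic estimate converts this into a bound for anomalies of finite size. See Appendix A.6. ∎

**Theorem 5.3 (Dichotomy).** *Every exponentially $\delta$ISS LSTM satisfies exactly one of the following.*

**(A)** *Its steady-state output has the form (2), and $T_R^*(0)\le L(n_c-1)+1$.*

**(B)** *As $e\to0$, we have $T_R^*(e)=\Theta(\log(1/e))$. For every noisy input and random anomaly, (3) holds and $\mathbb E\,T_R(x,\hat x;e)=\Theta(\log(1/e))$.*

*For a certified LSTM in case (B), the ratio $\bar T_R(e;k)/\mathbb E\,T_R(x,\hat x;e)$ stays bounded as $e\to0$.*

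*Proof.* If $T_R^*(0)<\infty$, Theorem 4.4 gives (A). Otherwise (3) holds. For small $e$, take $n+1=\lfloor\log(1/e)/(2C)\rfloor$. Then $T_R^*(e)\ge\mathbb E\,T_R\ge(n+1)/2$, and (1) gives (B). The two cases are incompatible. The last claim follows from $\bar T_R(e;k)=O(\log(1/e))$. ∎

**Corollary 5.4.** *An exponentially $\delta$ISS LSTM with nonconstant steady-state output is in case (B) if its last layer has no constant cell. For $L=1$, there is no constant cell whenever $W_c$ has no zero row.*

*Proof.* Only units of the last layer enter the output. If none of them belongs to $J$, then (2) makes the output constant. This proves the first claim.

Now let $L=1$ and suppose $c_j\equiv c_j^*$. With the past fixed,

$$(1-\sigma(a_{f,j}(t)))\,c_j^*=\sigma(a_{i,j}(t))\,\phi(a_{c,j}(t))$$

holds for all $x(t)\in X$. By analyticity it holds for all $x(t)\in\mathbb R^{n_x}$. The left side has a fixed sign. The right side takes both signs unless row $j$ of $W_c$ is zero. ∎

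**Remark 5.5.**

(i) The lower bound also applies to a fixed initial state in $\mathcal S$, provided that the anomaly arrives after a warm-up of $C'\log(1/e)$ steps with $C'$ large enough. Both outputs are then within $e$ of their steady-state values, so the recovery time is at least $T_R(x,\hat x;3e)$.

(ii) The proof of Theorem 5.2 uses only analyticity and Definition 3.1. It therefore also covers gated recurrent units and tanh networks that satisfy that definition. Section 4 uses the structure of the LSTM.

## 6 Examples

These examples show which parts of the results cannot be strengthened. The input and output are scalar, and all unspecified parameters are zero.

**Example 6.1 (The upper bound is attained).** Take one unit with $W_c=U_y=1$ and $b_f\ge0$. Then $\rho=\rho(A_s(k))=\sigma(b_f)$, and

$$c(t+1)=\rho\,c(t)+\tfrac12\phi(x(t)).$$

After any nonzero anomaly at time $0$, the difference of the cells is multiplied by exactly $\rho$ at each step. The output $\phi(c)/2$ is bi-Lipschitz on the invariant interval, so

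$$T_R=\frac{\log(1/e)}{\log(1/\rho)}+O(1).$$

The second eigenvalue of $A_s(k)$ is zero, so $\bar T_R(e;k)$ has the same expansion. Its leading constant cannot be reduced for all networks.

**Example 6.2 (The bound in case (A) is attained).** Set every component of $b_c$ to $1$, so that every cell equals $\phi(1)$ in steady state. Order the units layer by layer. Let the first output gate read $x$, let every other output gate read the preceding unit, and let $y$ read the last unit, all with weight $1$.

In each layer $\alpha=0$ and $\|U_o\|\le1$, so $\rho(A_s(k))=1/2$. The output $y(t)$ is a strictly increasing function of $x(t-L(n_c-1)-1)$ alone. Hence this certified network has $T_R^*(0)=L(n_c-1)+1$.

**Example 6.3 (Noise and network-dependent constants are needed).** Take one unit with $b_f=-\log3$, $U_c=-1$, $U_y=1$ and $W_c=w\in(0,\frac12]$. It is certified with $\rho(A_s(k))=3/4$, and it is in case (B) by Corollary 5.4. In steady state,

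$$c(t+1)=\tfrac14c(t)+\tfrac12\phi\big(wx(t)-\tfrac12\phi(c(t))\big).\tag{4}$$

- For the nominal input $x\equiv0$, the right side is $O(|c(t)|^3)$ once the anomaly has ended. Hence $T_R=O(\log\log(1/e))$. The lower bound cannot hold for every individual nominal input.
- For every input, (4) gives $|c(t+1)|\le(|c(t)|+w)/2$, so $|c|\le w$. On this interval, $1-\phi'(z)\le z^2$ shows that the derivative of (4) with respect to $c(t)$ lies in $[0,w^2]$. Thus $T_R^*(e)\le1+\log(1/e)/(2\log(1/w))$ for $0<e<1$. Meanwhile $\bar T_R(e;k)\sim\log(1/e)/\log(4/3)$. Letting $w\to0$ shows that the ratio in Theorem 5.3 has no universal bound.
- If $\phi$ is replaced by clipping to $[-1,1]$, then (4) becomes $c(t+1)=wx(t)/2$. This is a nonconstant cell with memory $1$. Thus Section 4 does not follow from positivity of the forget gate, monotonicity and Lipschitz bounds.

## 7 Discussion

- For a certified network in case (B), better invariant sets, better stability conditions and knowledge of the noisy data distribution can improve the estimate of Yoshihara et al. by at most a constant factor as $e\to0$. Example 6.3 shows that this factor can be large. Our proof does not compute it.
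- An exponentially $\delta$ISS design that needs a recovery time independent of the tolerance must have the form (2). This is a structural requirement, which reducing $\rho(A_s(k))$ does not enforce. Example 6.1 with $b_f=0$ and Example 6.2 have the same spectral radius and lie in opposite cases.
- The results concern exact real arithmetic. Rounding and piecewise linear activations can make trajectories merge.

## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268.

Bhat, S. P. and Bernstein, D. S. (2000). Finite-time stability of continuous autonomous systems. *SIAM Journal on Control and Optimization*, 38:751–766.

Bonassi, F., La Bella, A., Panzani, G., Farina, M., and Scattolini, R. (2023). Deep long-short term memory networks: Stability properties and experimental validation. In *European Control Conference*.

De Carli, S., Previtali, D., Pitturelli, L., Mazzoleni, M., Ferramosca, A., and Previdi, F. (2025). Infinity-norm-based input-to-state-stable long short-term memory networks: A thermal systems perspective. arXiv:2503.11553.

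De Carli, S., Previtali, D., Mazzoleni, M., and Previdi, F. (2026). Stability properties of minimal gated unit neural networks. arXiv:2603.03017.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555.

Ho, B. L. and Kalman, R. E. (1966). Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14:545–548.

Liang, S. and Liang, J. (2023). Finite-time input-to-state stability of nonlinear systems: The discrete-time case. *International Journal of Systems Science*, 54:583–593.

Miller, J. and Hardt, M. (2019). Stable recurrent models. In *International Conference on Learning Representations*. arXiv:1805.10369.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Sadel, C. and Xu, D. (2019). Singular analytic linear cocycles with negative infinite Lyapunov exponents. *Ergodic Theory and Dynamical Systems*, 39. arXiv:1601.06118.

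Terzi, E., Bonassi, F., Farina, M., and Scattolini, R. (2021). Learning model predictive control with long short-term memory networks. *International Journal of Robust and Nonlinear Control*, 31:8877–8896.

Vlačić, V. and Bölcskei, H. (2021). Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376. arXiv:2006.11727.

Yoshihara, S., Yamamoto, R., Kusumoto, H., and Shimura, M. (2025). Enhancing AI system resiliency: Formulation and guarantee for LSTM resilience based on control theory. arXiv:2505.17696.

Zhao, J., Huang, F., Lv, J., Duan, Y., Qin, Z., Li, G., and Tian, G. (2020). Do RNN and LSTM have long memory? In *International Conference on Machine Learning*. arXiv:2006.03860.

# Appendix

## A Proofs

### A.1 Analyticity of the Steady State

Let $\Omega_\delta=\{z\in\mathbb C:\operatorname{dist}(z,[-1,1])<\delta\}$. Call a real function on $X^{\mathbb Z}$ *regular* if, for some $\delta>0$, it extends to $(\Omega_\delta^{n_x})^{\mathbb Z}$ as a uniform limit of bounded holomorphic functions of finitely many coordinates.

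A regular function is bounded, continuous in the product topology, and holomorphic in every finite set of coordinates. Sums, products and time shifts of regular functions are regular. So are partial derivatives, by Cauchy's estimate on $\Omega_{\delta/2}$. If the derivatives with respect to a set of coordinates all vanish, then the function is independent of that set. By continuity this holds even when the set is infinite.

**Lemma A.1 (Regularity).** *For an exponentially $\delta$ISS LSTM, the steady-state values of the state, the preactivations, the gates and $\phi(c)$ are regular.*

*Proof.* Choose $p$ with $K\theta^p\le1/4$, and let $\Phi(s,w)$ be the $p$-step transition map, with $w\in X^p$. Since $\mathcal S$ is the closure of its interior, $\|\partial_s\Phi\|\le1/4$ on $\mathcal S\times X^p$.

Let $\mathcal S_r$ be the complex $r$-neighborhood of $\mathcal S$, which is convex. For small $r$, the map $\Phi$ is holomorphic on $\mathcal S_r\times\Omega_r^{pn_x}$, with $\|\partial_s\Phi\|\le1/2$ and $\|\partial_w\Phi\|\le K'$ for some $K'$.

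Choose $\delta<r$ with $K'\delta\sqrt{pn_x}<r/4$. Comparison with a nearest point of $\mathcal S\times X^p$ shows that $\Phi$ maps $\mathcal S_r\times\Omega_\delta^{pn_x}$ into $\mathcal S_{3r/4}$.

Start from a fixed element of $\mathcal S$ at time $t-np$. The resulting state at time $t$ is a bounded holomorphic function of finitely many inputs. The functions for $n$ and $n+1$ differ by at most $2^{-n}\operatorname{diam}\mathcal S_r$, so their limit $s(t)$ is regular. For small $r$, the other signals are holomorphic functions of $(s(t),x(t))$ with bounded derivatives, so they are regular too. ∎

The next lemma is a standard estimate from potential theory.

**Lemma A.2 (Averages of Logarithms).** *For each $\delta>0$ there is $C_\delta\ge1$ such that every plurisubharmonic $u\le0$ on $\Omega_\delta^m$ satisfies*

$$2^{-m}\int_{[-1,1]^m}u\ \ge\ C_\delta^m\,u(z)\qquad\text{for all }z\in[-1,1]^m.$$

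*Proof.* Let $m=1$ and $u\not\equiv-\infty$. The Riesz decomposition (Ransford, 1995, Section 4.5) gives

$$-u=H+\int G(\cdot,w)\,d\mu(w),$$

where $H\ge0$ is harmonic, $G$ is the Green function of $\Omega_\delta$, and $\mu\ge0$. It suffices to bound the average over $[-1,1]$ of $H$, and of each $G(\cdot,w)$, by a constant times its value at $z$.

Harnack's inequality on $\Omega_{\delta/2}$ does this for $H$ and for $w\notin\Omega_{\delta/2}$. For $w\in\overline{\Omega}_{\delta/2}$, the average of $G(\cdot,w)$ is uniformly bounded, because $G(\xi,w)\le\log(\operatorname{diam}\Omega_\delta/|\xi-w|)$. For these $w$, compactness also gives a positive lower bound on $G(z,w)$.

For general $m$, apply this to one variable at a time. ∎

**Lemma A.3 (Integrability).** *If $F\not\equiv0$ is regular and $x$ is a noisy input, then $\mathbb E\log|F(x)|$ is finite.*

*Proof.* Let $|F|\le M$ on the complex domain, and choose $x^*$ with $F(x^*)\ne0$. By continuity there is a finite window, with $m$ scalar coordinates, such that $|F(x)|\ge|F(x^*)|/2$ whenever $x$ agrees with $x^*$ in the window.

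Fix the inputs outside the window. By Lemma A.2, the average of $\log(M/|F|)\ge0$ over the inputs in the window is at most $C_\delta^m\log(2M/|F(x^*)|)$. The bound on the conditional density completes the proof. ∎

In particular, a nonzero regular function is nonzero almost everywhere for the uniform product measure. Hence the regular functions form an integral domain.

### A.2 Saturation of Sigmoids

We use the following result.

**Theorem (Ax, 1971).** *If $b_1,\dots,b_r\in\tau\mathbb C[[\tau]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(\tau,b_1,\dots,b_r,\exp b_1,\dots,\exp b_r)$ has transcendence degree at least $r$ over $\mathbb C(\tau)$.*

A *tower* is a finite sequence of functions of $\tau\in\mathbb R$, each of which is a real polynomial in $\tau$ and the sigmoids of the preceding ones. All of them are real analytic on $\mathbb R$.

Let $\mathcal G$ be the $\mathbb Q$-span of a tower and the real constants. For a $\mathbb Q$-subspace $V$ with $\mathbb R\subset V\subset\mathcal G$, let $E(V)$ be the field generated over $\mathbb R$ by $\{\exp v:v\in V\}$.

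**Lemma A.4 (Independence).** *If $b_1,\dots,b_r\in\mathcal G$ are $\mathbb Q$-linearly independent modulo constants, then $\tau,\exp b_1,\dots,\exp b_r$ are algebraically independent over $\mathbb R$.*

*Proof.* We may extend the list to a basis of $\mathcal G/\mathbb R$ and assume $b_j(0)=0$. Put $\mathbb K=\mathbb C(\tau,\exp b_1,\dots,\exp b_r)$.

For $g\in\mathcal G$, the function $\exp g$ is a constant times a product of rational powers of the $\exp b_j$. Hence $\sigma(g)$ is algebraic over $\mathbb K$. Every member of the tower is therefore algebraic over $\mathbb K$, and so is every $b_j$. Ax's theorem, applied to the Taylor series, shows that $\mathbb K$ has transcendence degree $r$ over $\mathbb C(\tau)$. ∎

**Lemma A.5 (Saturation).** *Let $g_1,\dots,g_q\in\mathcal G\setminus V$. Let $P$ be a polynomial with coefficients in $\mathbb F=E(V)(\tau)$ such that $P(\sigma(g_1),\dots,\sigma(g_q))=0$. Then there is $\omega\in\{0,1\}^q$ with*

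$$P(\omega)=P(\mathbf 1-\omega)=0.$$

*Proof.* The classes of the $g_i$ generate a free abelian subgroup of $\mathcal G/V$. Lift a basis of it to $b_1,\dots,b_r\in\mathcal G$. Then $g_i=v_i+m_i\cdot b$ with $v_i\in V$ and $m_i\in\mathbb Z^r\setminus\{0\}$.

The field $\mathbb F$ is algebraic over the field generated by $\tau$ and the exponentials of a basis of $V/\mathbb R$. By Lemma A.4, the functions $Z_j=\exp b_j$ are therefore algebraically independent over $\mathbb F$. Since

$$\sigma(g_i)=\frac1{1+\exp(-v_i)Z^{-m_i}},$$

the assumed equation is an identity of rational functions in indeterminates $Z$.

Choose $\lambda\in\mathbb Z^r$ with $\lambda\cdot m_i\ne0$ for all $i$, and substitute $Z_j=z^{\lambda_j}$. No denominator becomes the zero function. Each displayed fraction takes one of the values $0,1$ at $z=0$ and the other at $z=\infty$. Evaluate the identity at these two points. ∎

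### A.3 Proof of Theorem 4.1

We prove a more general statement, which is needed again in Appendix A.4.

**Lemma A.6 (No Erasure).** *Let $a(t)$, $0\le t<T$, and $c(t)$, $0\le t\le T$, be vectors of functions of $\tau$ with the following properties.*

1. *The vector $c(0)$ is constant, and $a(0)$ is affine in $\tau$.*
2. *For $t\ge1$, each component of $a(t)$ is a real polynomial in $\sigma(a(t-1))$ and $\sigma(2c(t))$.*
3. *We have $c_j(t+1)=f_j(t)c_j(t)+q_j(t)$, where $f_j(t)$ and $q_j(t)$ are real polynomials in $\sigma(a(t))$, and $f_j(t)$ is not the zero function.*

*If $c(T)$ is constant, then every $c(t)$ is constant.*

*Proof.* The components of $a(0),2c(1),a(1),\dots,2c(T)$ form a tower. Let $V_u$ be the $\mathbb Q$-span of the constants and the components of $a(0),\dots,a(u-1)$. Put $\mathbb F_u=E(V_u)(\tau)$. We prove the following statement by induction on $u$.

> $(H_u)$ The vectors $c(0),\dots,c(u)$ are constant. If $u<T$, each component of $a(u)$ is constant or lies outside $V_u$.

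It holds for $u=0$, because $V_0=\mathbb R$. Assume it for some $u<T$.

*Step 1: $V_{u+1}\subset\mathbb F_u$.* The components of $a(0)$ lie in $\mathbb R(\tau)$. For $1\le t\le u$ the vector $c(t)$ is constant, so $a(t)$ is polynomial in $\sigma(a(t-1))$. These sigmoids lie in $E(V_u)$.

*Step 2: a polynomial in the later sigmoids that lies in $\mathbb F_u$ is constant.* Call a member of the tower *good* if it is constant or lies outside $V_u$. We first observe:

> $(*)$ If $w\in\mathbb F_u$ is a real polynomial $P$ in sigmoids of good members, then $w$ is constant.

Indeed, absorb the constant members into the coefficients and apply Lemma A.5 to $P-w$. This gives $w=P(\omega)\in\mathbb R$.

Now consider the tail $a(u),2c(u+1),a(u+1),\dots$ of the tower. The components of $a(u)$ are good by $(H_u)$. Since $c(u)$ is constant, each later member is a real polynomial in sigmoids of earlier members *of the tail*. If those are good and the member lies in $V_u\subset\mathbb F_u$, then it is constant by $(*)$. By induction along the tail, all its members are good.

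*Step 3: comparison of early and late gates.* Let $B$ be the $\mathbb Q$-span of the constants and the components of $a(t)$ for $u<t<T$. Each element of $B$ is a real polynomial in sigmoids of the tail. Steps 1 and 2 give

$$B\cap V_{u+1}=\mathbb R.$$

This proves the second part of $(H_{u+1})$.

It also shows that a basis of $B/\mathbb R$ and a basis of $V_{u+1}/\mathbb R$ are jointly independent. By Lemma A.4, the transcendence degree over $\mathbb R$ of the compositum of $E(B)$ and $E(V_{u+1})$ is the sum of their transcendence degrees. A common element of the two fields is therefore algebraic over $\mathbb R$, and hence constant.

By property 3, $c_j(u+1)\in E(V_{u+1})$. On the other hand, solving

$$c_j(t)=\frac{c_j(t+1)-q_j(t)}{f_j(t)}$$

backward from the constant $c_j(T)$ gives $c_j(u+1)\in E(B)$. Thus $c(u+1)$ is constant, which completes the induction. ∎

*Proof of Theorem 4.1.* Suppose that $s(T)$ is independent of $\tau$ for some $T\ge1$. Then so are all later states.

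Let $c(t)$ collect the vectors $c^{(l)}(t-l+1)$. Let $a(t)$ collect $a_f^{(l)},a_i^{(l)},2a_c^{(l)},a_o^{(l)}$ at time $t-l+1$. While $t-l+1<0$, use zero preactivations for layer $l$ and hold its cells at $c^{(l)}(0)$, with $f_j=1$ and $q_j=0$.

Since $\phi(w)=2\sigma(2w)-1$, the three properties of Lemma A.6 hold. Moreover, $c(T+L-1)$ is constant. So no cell depends on $\tau$ at any time, which is case 1.

If case 1 fails, then $s(t)$ is a nonconstant analytic function of $\tau$ for every $t\ge1$. For each $t$ it equals its value at $\tau=0$ only on a discrete set. The union of these sets is countable, which gives case 2. ∎

### A.4 Proof of Proposition 4.3

In this subsection and the next we use the steady state in single-layer form. Its signals are time shifts of the original ones, so they are regular. Let $a(t)$ collect $a_f(t),a_i(t),2a_c(t),a_o(t)$.

Given a time $t_1$, call a regular function *recent* if it is independent of all $x(t)$ with $t<t_1$.

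**Lemma A.7 (Saturation of Old Inputs).** *Let $g_1,\dots,g_q$ be components of $a(t)$ or $2c(t)$, at any times, none of which is recent. Let $P$ be a polynomial with recent coefficients such that $P(\sigma(g_1),\dots,\sigma(g_q))\equiv0$. Then there is $\omega\in\{0,1\}^q$ with $P(\omega)\equiv P(\mathbf 1-\omega)\equiv0$.*

*Proof.* Consider the vector space of input directions $d$ supported on finitely many times before $t_1$. For each $i$, the directions with $\partial_dg_i\equiv0$ form a proper subspace. Choose $d$ outside these finitely many subspaces.

For almost every $x$ in the uniform product measure, all $\partial_dg_i(x)$ are nonzero, and $x+\tau d\in X^{\mathbb Z}$ for small $\tau$. Fix such an $x$. Run the network on $x+\tau d$ from its steady state at a sufficiently early time. The vectors $a(t)$ and $2c(t)$ then form a tower in which every $g_i$ is nonconstant.

The coefficients of $P$ are constant along this line. The assumed identity holds for small $\tau$, and hence for all $\tau$ by analyticity. Lemma A.5 with $V=\mathbb R$ gives a pattern $\omega$ for this $x$. Consequently

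$$\prod_{\omega\in\{0,1\}^q}\big(P(\omega)^2+P(\mathbf 1-\omega)^2\big)=0$$

almost everywhere. By Lemma A.3, one of the factors vanishes identically. ∎

*Proof of Proposition 4.3.* Let $a'$ and $c'$ be the subvectors of $a$ and $c$ formed by the components with finite memory. Fix $t$. Take $t_1$ so early that $x(t)$, and all components of $a'$ and $c'$ at times $t-1$, $t$ and $t+1$, are recent. Components with infinite memory are not recent.

The hidden state satisfies

$$h_j(t)=\sigma(a_{o,j}(t-1))\,\big(2\sigma(2c_j(t))-1\big).\tag{5}$$

So each component of $a'(t)$ is a linear function of $x(t)$ plus a real polynomial in $\sigma(a(t-1))$ and $\sigma(2c(t))$. Apply Lemma A.7 to this identity, treating everything recent as a coefficient. The polynomial is replaced by one in $\sigma(a'(t-1))$ and $\sigma(2c'(t))$ alone.

Next apply Lemma A.7 to the update equation of each component $c_j$ of $c'$. If its forget gate has infinite memory, choose whichever of $\omega$ and $\mathbf 1-\omega$ replaces that gate by $1$. We obtain

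$$c_j(t+1)=f_j(t)c_j(t)+q_j(t),$$

where $q_j(t)$ is a real polynomial in $\sigma(a'(t))$, and $f_j(t)$ is either $1$ or a component of $\sigma(a'(t))$. By time invariance, all these identities hold for every $t$.

Now fix an input with $x(0)$ in the interior of $X$, and add $\tau$ to one coordinate of $x(0)$. The identities extend analytically to all real $\tau$, so $a'$ and $c'$ satisfy the three properties of Lemma A.6. Since $c'$ has finite memory, $c'(T)$ is independent of $\tau$ for all large $T$. Therefore every $c'(t)$ is independent of $\tau$.

By time invariance and continuity, all partial derivatives of $c'(t)$ vanish. Thus $c'$ is constant. ∎

### A.5 Proof of Theorem 4.4

Let $m_j$ be the memory of the signal $t\mapsto a_{o,j}(t-1)$. Let $J(M)$ be the set of units that have a constant cell and satisfy $1\le m_j\le M$.

**Claim.** *If $v=\sum_ju_jh_j$, with $u_j\in\mathbb R$, has memory at most $M<\infty$, then $v-\sum_{j\in J(M)}u_jh_j$ is constant.*

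Take $t_1=t-M$, so that $v(t)$ is recent. Insert (5) into $v(t)-\sum_ju_jh_j(t)\equiv0$, apply Lemma A.7, and average the identities for $\omega$ and $\mathbf 1-\omega$. There are two kinds of unit.

- Suppose that cell $j$ is nonconstant. By Proposition 4.3 it is not recent, so $\phi(c_j)$ becomes $+1$ in one identity and $-1$ in the other. If the output gate is recent, the two terms cancel. Otherwise both terms are constants.
- Suppose that cell $j$ is constant. If $m_j>M$, the output gate is replaced and the term becomes constant. If $m_j=0$, the term is already constant. If $1\le m_j\le M$, the term is unchanged.

This proves the claim.

Let $M<\infty$ be the memory of $\tilde y$. Put $J=J(M)$ and order it by increasing $m_j$. Applied to the components of $\tilde y$, the claim gives the second line of (2).

For $j\in J$, the function

$$(U_oh(t-1))_j=a_{o,j}(t-1)-(W_ox(t-1))_j-b_{o,j}$$

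is independent of the inputs before time $t-m_j$. Hence the signal $(U_oh)_j$ has memory at most $m_j-1$. By the claim, it differs by a constant from its partial sum over $J(m_j-1)$.

To obtain the first line of (2), it remains to treat units $j'\in J$ with $m_{j'}=m_j$. We regard such units as incomparable: the order on $J$ in (2) is the strict partial order

$$j'<j\iff m_{j'}<m_j.$$

With this order, the sum in (2) runs exactly over $J(m_j-1)$, and the first line follows.

The connections in (2) are acyclic, so $\tilde y$ has memory at most $|J|\le Ln_c$. If $y$ is nonconstant, its memory is that of $\tilde y$ minus $L-1$. If $y$ is constant, its memory is $0$. In both cases $T_R^*(0)\le L(n_c-1)+1$. ∎

### A.6 Proof of Theorem 5.2

By Lemma A.1 and time invariance, the outputs $y(t)$ extend to a common complex domain with a common bound. By Cauchy's estimate, their first and second partial derivatives have norm at most some $M_1\ge1$ on $X^{\mathbb Z}$. Below, $C_1,C_2,\dots$ are constants independent of $n$ and $e$.

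*Step 1: the rank stabilizes.* For $N\ge1$, consider the infinite matrix

$$\mathcal H_N=\left(\frac{\partial y_\mu(t)}{\partial x_\nu(t')}\right),$$

with rows $(t,\mu)$ for $t\ge N$ and columns $(t',\nu)$ for $t'\le0$. Let $r_N$ be its rank over the fraction field of the regular functions.

By the chain rule, this matrix factors through the state $s(1)$, so $r_N\le\dim s$. The sequence $r_N$ is nonincreasing. Fix $N$ at which it has reached its limit $r$.

If $r=0$, time invariance shows that $y$ has finite memory, contrary to the assumption. Thus $r\ge1$.

Every entry of $\mathcal H_N$ is a time shift of an entry of $\mathcal H_N$ with $t'=0$. Hence some column with $t'=0$ is nonzero, and it extends to a basis of the column space. So $\mathcal H_N$ has a nonzero $r\times r$ minor that uses a column with $t'=0$. The same holds for $\mathcal H_{N+1}$.

*Step 2: an exact recursion.* For $a\ge N$ and $b\le0$, let $D(a,b)$ be the sum of the squares of the $r\times r$ minors that have

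- all row times in $[a,a+q]$,
- all column times in $[b-q,b]$, and
- at least one column of time $b$.

By Step 1 we can fix $q$ so that $D(N,0)\not\equiv0$ and $D(N+1,0)\not\equiv0$. Note that $D(a,-1)$ is a time shift of $D(a+1,0)$.

At every input, $\mathcal H_N$ has rank at most $r$, so it factors through $\mathbb R^r$. Each $r\times r$ minor is therefore a product of a factor depending only on its rows and a factor depending only on its columns. It follows that $D(a,b)$ is a function of $a$ times a function of $b$. In particular,

$$D(n+1,-1)\,D(n,0)=D(n+1,0)\,D(n,-1)\qquad(n\ge N).\tag{6}$$

The regular functions form an integral domain. Induction using (6) thus gives $D(n,0)\not\equiv0$ for all $n\ge N$. By Lemma A.3, the numbers $\ell_n=\mathbb E\log D(n,0)$ are finite.

Take logarithms and expectations in (6). Stationarity gives

$$\ell_{n+2}+\ell_n=2\ell_{n+1}.$$

Hence $\ell_n$ is affine in $n$, and $\ell_n\ge-C_1n$.

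Define

$$\gamma_n(x)=\max_{0\le i\le q,\ \nu}\left\|\frac{\partial y(n+i)}{\partial x_\nu(0)}(x)\right\|.$$

Expanding each minor along a column of time $0$ gives $D(n,0)\le C_2\gamma_n^2$. Therefore

$$\mathbb E\log\gamma_n^2\ge-C_3n\qquad(n\ge N).\tag{7}$$

*Step 3: anomalies of finite size.* Let $x^w$ be the input $x$ with $x(0)$ replaced by $w\in\Omega_\delta^{n_x}$. Put

$$\Delta_n(w)=\max_{0\le i\le q}\|y(n+i;x^w)-y(n+i;x)\|.$$

There is a constant $M\ge1$, independent of $n$ and $x$, with $\Delta_n\le M$. The function $\log(\Delta_n/M)$ is then plurisubharmonic and nonpositive.

Choose $i$ and $\nu$ attaining $\gamma_n$. Move $x_\nu(0)$ by $\gamma_n/M_1\le1$ toward the farther endpoint of $[-1,1]$. Taylor's formula gives

$$\max_{w\in X}\Delta_n(w)\ge\frac{\gamma_n^2}{M_1}-\frac{M_1}2\Big(\frac{\gamma_n}{M_1}\Big)^2=\frac{\gamma_n^2}{2M_1}.$$

By Lemma A.2 and the bounded conditional density of $\hat x(0)$,

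$$\mathbb E\left[\log\frac M{\Delta_n(\hat x(0))}\,\middle|\,x\right]\le C_4\log\frac{2MM_1}{\gamma_n^2}.$$

Together with (7), this yields

$$\mathbb E\log\frac M{\Delta_n(\hat x(0))}\le C_5n\qquad(n\ge N).\tag{8}$$

*Step 4: conclusion.* Let $n\ge0$ and $n'=\max\{n+1,N\}$. If $T_R(x,\hat x;e)\le n$, then $\Delta_{n'}(\hat x(0))\le e$. The nonnegative random variable in (8), with index $n'$, is then at least $\log(1/e)$. Markov's inequality gives

$$\Pr\{T_R(x,\hat x;e)\le n\}\le\frac{C_5n'}{\log(1/e)}\le\frac{C_5N(n+1)}{\log(1/e)}.$$

This is (3). ∎
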